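# Limit sets of Gaussian smoothing for minimizing convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex and $L$-smooth with a nonempty compact solution set $K$. Starnes, Dereventsov and Webster showed that the minimizers of its Gaussian smoothings approach $K$ as the radius vanishes. We determine how far this can be improved. The possible limit sets of the smoothed minimizers are exactly the nonempty compact connected sets of incenters of $K$, and each occurs for a $C^\infty$ function. We then study Gaussian smoothing gradient descent (GSmoothGD) with exact gradients, a fixed step $t\le 1/L$, and radii $\sigma_k\to0$. In every dimension $d\ge2$, its iterates converge for all such $f$ if and only if $\sum_k\sigma_k^2<\infty$. For $d\ge3$ the same criterion holds among $C^\infty$ functions. When $K$ has interior, a series of simulated-annealing type determines how deep inside $K$ the iterates are guaranteed to end. Finally, we bound the error of a smoothed minimizer with constants that are optimal as $d\to\infty$.

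## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $\nabla f$ is $L$-Lipschitz. The Gaussian smoothing of $f$ with radius $\sigma>0$ is
$$f_\sigma(x)=\mathbb E f(x+\sigma u),\qquad u\text{ with density }\pi^{-d/2}e^{-\|u\|^2}.$$
Given radii $\sigma_k\to0$, Gaussian homotopy continuation computes a minimizer $x^\star_{\sigma_k}$ of each $f_{\sigma_k}$. The method of Starnes, Dereventsov and Webster [13] takes only one step per radius.

> **Algorithm 1 (GSmoothGD).** Given $x_0$ and $0<t\le 1/L$, set $x_k=x_{k-1}-t\nabla f_{\sigma_k}(x_{k-1})$ for $k\ge1$.

Suppose $f$ is convex with a nonempty compact solution set $K$. The paper [13] bounds $f(x_k)-\min f$ and proves that $\operatorname{dist}(x^\star_\sigma,K)\to0$. It obtains convergence of $x^\star_\sigma$ when $K$ is a single point. One might hope to drop that hypothesis, since neither gradient descent nor Tikhonov regularization needs it. We show that it cannot be dropped and describe what is true instead.

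1. **Smoothed minimizers.** Their limit points are incenters of $K$, that is, centers of largest inscribed balls. (If $K$ has no interior, all its points are incenters.) For every $K$, every nonempty compact connected set of incenters is the limit set for some convex $C^\infty$ objective (Theorem 3.6).
2. **Convergence of the iterates.** For $d\ge2$, square summability of the radii is necessary and sufficient for GSmoothGD to converge on the whole class (Corollary 3.4).
3. **Location of the iterates.** Their limit points lie at depth at least $\min(\rho,r)$ in $K$, where $r$ is the inradius and $\rho=\sup\{a\ge0:\sum_ke^{-a^2/\sigma_k^2}=\infty\}$. For $t<1/L$ this is optimal for each individual $f$ (Theorem 3.1).
4. **Sharp constants.** The best dimension-independent $c$ in $f(x^\star_\sigma)-\min f\le cLd\sigma^2$ is $1/8$ for convex $f$ and $3/8$ without convexity. For strongly convex $f$ and $d\ge2$, we find the largest possible $\|x^\star_\sigma-x^\star\|$ up to a factor $1+O(1/d)$ (Theorem 3.7).

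### 1.1 Paper organization

The rest of this section reviews earlier work. Section 2 collects notation and auxiliary results. Section 3 treats convergence of the iterates, then their non-convergence, and then the smoothed minimizers. Section 4 applies the results to common schedules, and Section 5 concludes. Appendix A proves the results of Section 2, and Appendix B proves those of Sections 3.1 and 3.2.

### 1.2 Related works

**Connections to regularization paths and annealing.** Selection of a minimizer by a vanishing perturbation is studied in [1], and tracking of the perturbed minimizers by descent dynamics in [2]. Central paths of smooth convex problems can fail to converge [6, 3]. From those examples we borrow the idea of shrinking convex sets whose extreme points wander. Our convergence proofs use quasi-Fejér monotonicity [5], which makes the sufficiency of $\sum\sigma_k^2<\infty$ routine. The series defining $\rho$ has the form of Hajek's cooling criterion [7], with a squared distance in place of an energy barrier. The bias of smoothing toward a small Hessian trace is studied in [18]. That quantity vanishes in the interior of $K$, so it does not detect depth.

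**Connections to homotopy methods and the heat equation.** By Varadhan's principle [14], short-time heat flow is governed by distance. In particular, the hot spots of a uniformly heated body start at its incenters [11, 4]. The necessity half of Theorem 3.6 adapts this argument. Single-loop homotopy methods are analyzed in [9]. Under other hypotheses, the displacement of smoothed minimizers is bounded in [16, 17], and their localization and jumps for non-convex functions are studied in [10].

The closest work is [13]. To our knowledge, the new contributions here are the realization of every admissible limit set, the necessity of the series conditions, the depth law for the iterates, and the sharp constants. The constant $1/4$ is stated in [13, Section 3.3] for all $L$-smooth functions. Theorem 3.7 shows that it can be halved for convex functions, and that it is false for non-convex ones when $d$ is large.

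## 2 Background and preliminaries

Throughout, $K\subset\mathbb R^d$ is nonempty, compact and convex. The class $\mathcal F(K)$ consists of the convex $L$-smooth functions $f\ge0$ with zero set $K$. We write $\xi$ for one coordinate of $u$, and note that $\mathbb E\|u\|^2=d/2$. A *continuum* is a nonempty compact connected set. The *limit set* of a sequence, or of a curve as its parameter tends to $0$, is its set of limit points.

**Definition 2.1.** The *depth* of $x$ is $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus K)$, and the *inradius* is $r=\max\delta$. We put $K_a=\{x\in K:\delta(x)\ge a\}$. The set of *incenters* is $I=K_r$.

Since $\delta$ is concave on $K$, these sets are compact and convex. For example, $I$ is a segment when $K$ is a rectangle with unequal sides.

**Definition 2.2.** A *schedule* is a positive sequence $\sigma_k\to0$, not necessarily monotone. Its *reach* is
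$$\rho=\sup\Big\{a\ge0:\sum_ke^{-a^2/\sigma_k^2}=\infty\Big\}\in[0,\infty].$$

We use the following facts from [13, Section 2]. If $f$ is $L$-smooth, so is $f_\sigma$, and $|f_\sigma-f|\le Ld\sigma^2/4$. If $f$ is also convex, then $f_\sigma$ is convex and $f_\sigma\ge f$. We also use a Gaussian tail bound. If $g$ is continuous with polynomial growth and $0<a<b$, then
$$g=0\text{ on }B(z,b)\quad\Longrightarrow\quad g_\sigma(z)=O(e^{-a^2/\sigma^2})\quad(\sigma\to0),\tag{1}$$
uniformly for $z$ in bounded sets.

The first result says that smoothing prefers deep points.

**Lemma 2.3.** Let $f\in\mathcal F(K)$.

(a) Each $f_\sigma$ has a unique minimizer $x^\star_\sigma$, which is continuous in $\sigma>0$.

(b) For $0\le a\le r$ and $\epsilon>0$ there is $c>0$ such that, for all small $\sigma$,
$$f_\sigma(w)-f_\sigma(z)\ge ce^{-a^2/\sigma^2}\quad\text{if }z\in K_a,\ \operatorname{dist}(w,K_a)\ge\epsilon.$$

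The next two results convert such gaps into statements about Algorithm 1.

**Lemma 2.4.** Let $f\in\mathcal F(K)$. For every $z\in\mathbb R^d$,
$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2-2t\big(f_{\sigma_k}(x_k)-f_{\sigma_k}(z)\big).\tag{2}$$
Let $A$ be nonempty and compact. Suppose that for $l<i\le k$ we have $f_{\sigma_i}(w)-f_{\sigma_i}(z)\ge\omega_i\ge0$ whenever $z\in A$ and $\operatorname{dist}(w,A)\ge\epsilon$. Then
$$\operatorname{dist}(x_k,A)^2\le\max\Big\{\epsilon^2,\ \operatorname{dist}(x_l,A)^2-2t\sum_{l<i\le k}\omega_i\Big\}.$$

**Lemma 2.5.** Let $f\in\mathcal F(K)$, fix a schedule, and divide time into blocks $T_j=\{k_j+1,\dots,k_{j+1}\}$. Let $(q_j)$ be bounded with $\|q_{j+1}-q_j\|\to0$, and let $\omega_k\ge0$ satisfy $\sum_{k\in T_j}\omega_k\to\infty$. Suppose that for each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $j$,
$$f_{\sigma_k}(w)-f_{\sigma_k}(q_j)\ge c\,\omega_k\quad\text{if }k\in T_j,\ \|w-q_j\|=\epsilon.$$
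Then $(x_k)$ and $(q_j)$ have the same limit set, for every $x_0$ and $t\in(0,1/L]$.

Our examples need a slowly moving target and some convex building blocks. Call a sequence of compact intervals $J_j\subset(0,\infty)$ *vanishing* if $\max J_j\to0$. Call a curve $\gamma$ *slow* on it if $\operatorname{diam}\gamma(J_j)\to0$.

**Lemma 2.6.** Let $\Omega$ be a continuum and let $(J_j)$ be vanishing.

(a) Some sequence $p_n\in\Omega$ with $\|p_{n+1}-p_n\|\to0$ has limit set $\Omega$.

(b) Some $C^\infty$ curve $\gamma:(0,\infty)\to\operatorname{conv}\Omega$ is slow on $(J_j)$, has limit set $\Omega$, and satisfies $\sup_ss^l\|\gamma^{(l)}(s)\|<\infty$ for every $l$.

(c) Suppose consecutive $J_j$ intersect and $s_j\in J_j$. If $\gamma$ is slow on $(J_j)$, then $(\gamma(s_j))$ and $\gamma$ have the same limit set.

**Lemma 2.7.** (a) Let $E$ be nonempty, compact and convex. There are convex $1$-smooth $C^\infty$ functions $h_n\ge0$, with $h_n=0$ within distance $1/n$ of $E$, with the following property. For all sufficiently small $\theta_n>0$, the sum $\sum\theta_nh_n$ is convex, $1$-smooth and $C^\infty$, and has zero set $E$.

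(b) Let $g\ge0$ be convex with Lipschitz gradient on $B(0,3R)$. Some convex $\tilde g\ge0$ with Lipschitz gradient on $\mathbb R^d$ equals $g$ on $B(0,R)$. It is $C^\infty$ if $g$ is.

## 3 Limit sets of Gaussian smoothing gradient descent

### 3.1 Convergence of GSmoothGD for convex functions

We first locate the limit points. The answer depends on $f$ only through $K$.

**Theorem 3.1 (Depth of the iterates).** Let $f\in\mathcal F(K)$ and $0<t\le1/L$, and let the schedule have reach $\rho$.

(a) For every $x_0$, we have $\operatorname{dist}(x_k,K_{\min(\rho,r)})\to0$.

(b) If $\rho<r$, the iterates converge. If also $t<1/L$, their limits, as $x_0$ ranges over $\mathbb R^d$, are dense in $K_\rho$.

In the remaining case $\rho\ge r$, the iterates approach $I$. Their motion along $I$ is controlled by
$$\underline m(\sigma)=\mathbb E(\sigma\xi-r)_+^2,\qquad\overline m(\sigma)=\mathbb E(\sigma\|u\|-r)_+^2.$$
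For $r=0$ these equal $\sigma^2/4$ and $d\sigma^2/2$. For $r>0$, Laplace's method shows that they have orders $\sigma^5e^{-r^2/\sigma^2}$ and $\sigma^{6-d}e^{-r^2/\sigma^2}$.

**Theorem 3.2 (Convergence of the iterates).** Suppose the schedule satisfies $\sum\overline m(\sigma_k)<\infty$, or that $K$ is a polytope and $\sum\underline m(\sigma_k)<\infty$. Then $(x_k)$ converges for every $f\in\mathcal F(K)$, $x_0$ and $t\in(0,1/L]$.

### 3.2 Non-convergence of GSmoothGD for convex functions

When the smaller series diverges, the iterates can wander over any continuum of incenters.

**Theorem 3.3 (Prescribed limit sets).** Fix a schedule with $\sum\underline m(\sigma_k)=\infty$ and a continuum $\Omega\subseteq I$. There is $f\in\mathcal F(K)$ such that $(x_k)$ has limit set $\Omega$ for every $x_0$ and $t\in(0,1/L]$. If $\rho>r$ or $\dim K\le d-2$, then $f$ can be chosen $C^\infty$.

Suppose $I$ has more than one point and $K$ is a polytope or has empty interior. Then Theorems 3.2 and 3.3 show that $\sum\underline m(\sigma_k)<\infty$ is the exact condition for convergence on $\mathcal F(K)$. Allowing $K$ to vary gives a simpler statement.

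**Corollary 3.4.** Fix a schedule, $x_0$ and $t\in(0,1/L]$. Consider the convex $L$-smooth functions on $\mathbb R^d$ with nonempty compact solution sets.

(a) If $d=1$, the iterates converge for all of them.

(b) If $d\ge2$, the iterates converge for all of them if and only if $\sum\sigma_k^2<\infty$.

(c) If $d\ge3$, the equivalence in (b) also holds within the $C^\infty$ functions.

*Proof.* For $d=1$ the set $I$ is a point, so Theorem 3.1 gives (a). Sufficiency in (b) and (c) follows from Theorem 3.2, since $\overline m(\sigma)\le d\sigma^2/2$. For necessity, apply Theorem 3.3 with $\Omega=K$ a segment. ∎

The mechanism is easiest to see when $K$ is a segment of the $x$-axis in the plane. Near $K$, the main term of our example is
$$y^2\big(M+(x-\gamma(|y|))^2\big),$$
which is convex for large $M$. Smoothing with radius $\sigma$ samples heights $|y|\approx\sigma$, so it pulls $x$ toward $\gamma(\sigma)$ with strength $\sigma^2$. The next result carries this out for every $K$, using one of the two profiles
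$$\varphi(s)=s^2\qquad\text{or}\qquad\varphi(s)=s^2e^{-1/s}\qquad(s>0),$$
extended by zero for $s\le0$. Put $m(\sigma)=\varphi_\sigma(-r)=\mathbb E\varphi(\sigma\xi-r)$. For the first profile, $m=\underline m$. For both, integrating over $r<\sigma\xi<a$ gives
$$m(\sigma)\ge c_ae^{-a^2/\sigma^2}\qquad(a>r,\ \sigma\le1).\tag{3}$$

**Proposition 3.5.** Fix a profile, a continuum $\Omega\subseteq I$, and a vanishing sequence $(J_j)$. There are $f\in\mathcal F(K)$ and a curve $\gamma:(0,\infty)\to I$, slow on $(J_j)$ and with limit set $\Omega$, with the following property. For each $\epsilon\in(0,1)$ there is $c>0$ such that
$$f_\sigma(w)-f_\sigma(p)\ge c\,m(\sigma)$$
whenever $\sigma<c$, $p\in I$, $\|p-\gamma(\sigma)\|<c$ and $\|w-p\|=\epsilon$. For the second profile, $f$ is $C^\infty$.

### 3.3 Limits and errors of smoothed minimizers

We can now characterize the limit sets of the homotopy path.

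**Theorem 3.6 (Limit sets of smoothed minimizers).** A set $\Omega$ is the limit set of $x^\star_\sigma$ for some $f\in\mathcal F(K)$ if and only if it is a continuum contained in $I$. Given such an $\Omega$ and any schedule, $f$ can be chosen $C^\infty$ and such that $(x^\star_{\sigma_k})$ also has limit set $\Omega$.

*Proof.* Lemma 2.3(b) with $a=r$ gives $\operatorname{dist}(x^\star_\sigma,I)\to0$. By Lemma 2.3(a), the limit set is the intersection of the nested continua $\overline{\{x^\star_\sigma:0<\sigma\le s\}}$, so it is a continuum.

Conversely, let $J_k$ have endpoints $\sigma_k$ and $\sigma_{k+1}$, and apply Proposition 3.5 with the second profile. Taking $p=\gamma(\sigma)$ and using convexity gives $\|x^\star_\sigma-\gamma(\sigma)\|\to0$. Lemma 2.6(c) completes the proof. ∎

Our last result concerns a fixed radius.

**Theorem 3.7 (Sharp error bounds).** Let $f$ be $L$-smooth, and let $x^\star$ and $x^\star_\sigma$ be global minimizers of $f$ and $f_\sigma$.

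(a) We have $f(x^\star_\sigma)-f(x^\star)\le\frac38Ld\sigma^2$.

(b) If $f$ is convex, then $f(x^\star_\sigma)-f(x^\star)\le\frac18Ld\sigma^2$.

(c) If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then
$$\|x^\star_\sigma-x^\star\|\le\sigma\sqrt{d/8}\,\big(\sqrt\kappa-1/\sqrt\kappa\big).$$

Neither $3/8$ nor $1/8$ can be replaced by a smaller constant independent of $d$. For all $d\ge2$ and $0<\mu\le L$, some $f$ as in (c) satisfies the reverse inequality with $d-3/2$ in place of $d$.

*Proof of the bounds.* Put $x=x^\star_\sigma$, $w=x+\sigma u$ and $g=\nabla f(w)$. Then $\mathbb Eg=0$. Gaussian integration by parts gives $\mathbb E\langle g,\sigma u\rangle=\frac{\sigma^2}2\Delta f_\sigma(x)\ge0$.

(a) Bounding $f$ at the midpoint of $x$ and $w$ from each endpoint gives
$$f(x)\le f(w)-\tfrac12\langle\nabla f(x)+g,\sigma u\rangle+\tfrac L4\sigma^2\|u\|^2.$$
Hence $f(x)\le f_\sigma(x)+Ld\sigma^2/8$. Also $f_\sigma(x)\le f_\sigma(x^\star)\le f(x^\star)+Ld\sigma^2/4$.

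(b) Convex $L$-smooth functions satisfy [12, Theorem 2.1.5]
$$f(b)\ge f(a)+\langle\nabla f(a),b-a\rangle+\tfrac1{2L}\|\nabla f(b)-\nabla f(a)\|^2.$$
Add the cases $(a,b)=(w,x^\star)$ and $(a,b)=(x,w)$, and take expectations. Since $\mathbb E\|g-\nabla f(x)\|^2\ge\mathbb E\|g\|^2$,
$$f(x)-f(x^\star)\le\mathbb E\big[\langle g,\sigma u\rangle-\|g\|^2/L\big]\le\tfrac L4\sigma^2\,\mathbb E\|u\|^2.$$

(c) Take $x^\star=0$. The map $\nabla f-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz and vanishes at $0$. Averaging its value at $w$ gives
$$(L+\mu)^2\|x\|^2\le(L-\mu)^2\big(\|x\|^2+d\sigma^2/2\big),$$
which rearranges to the claim. ∎

*Proof of sharpness.* For (a) and (b), take $L=1$ and $\sigma^2=2/d$, so that the bounds are $3/4$ and $1/4$. Fix $\eta\in(0,1/2)$. We let $d\to\infty$ and then $\eta\to0$.

(a) Let $W(s)$ equal $s^2/2-1$ on $[0,1]$ and $-(2-s)_+^2/2$ for $s\ge1$. Let $\Psi(s)$ equal $-\frac12-\eta-\frac14W(2s)$ on $[0,1]$ and $(\frac12+\eta)W(s-1)$ for $s\ge1$. Define
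$$f(w)=W(\|w\|)+\Psi(\|w-6e_1\|).$$
The two terms are $1$-smooth with disjoint supports, so $f$ is $1$-smooth and $\min f=-1$. Uniformly in $w$,
$$\mathbb E\Big|\|w+\sigma u\|-\sqrt{\|w\|^2+1}\Big|=O(d^{-1/2}).$$
Thus $f_\sigma(w)$ is within $O(d^{-1/2})$ of
$$W\big(\sqrt{\|w\|^2+1}\big)+\Psi\big(\sqrt{\|w-6e_1\|^2+1}\big).$$
These terms again have disjoint supports. The first is at least $-\frac12$, and the second attains its minimum $-\frac12-\eta$ only at $6e_1$. Minimizers of $f_\sigma$ exist, since it is negative and vanishes at infinity. They therefore satisfy $\|x^\star_\sigma-6e_1\|\to0$, and the error tends to $\Psi(0)+1=\frac34-\eta$.

(b) On $\mathbb R\times\mathbb R^{d-1}$, put
$$H(x,y)=\max\{\eta|x|,\ (\|y\|-\eta^2x)/2\},\qquad f(w)=\min_v\big(H(v)+\tfrac12\|w-v\|^2\big).$$
This Moreau envelope is convex, coercive, $1$-smooth and $1$-Lipschitz, with minimum $0$. It equals $F(x,\|y\|)$, where $F$ is the envelope for $d=2$.

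By symmetry, $x^\star_\sigma=(X_d,0)$. Since $f_\sigma(\cdot,0)\to F(\cdot,1)$ uniformly, $(X_d)$ is bounded and each limit point $X$ minimizes $F(\cdot,1)$. Hence, for the planar $H$,
$$\nabla F(X,1)=(0,s)\in\partial H(X,1-s),\qquad|s|\le\tfrac12.$$
A subgradient at $(X,1-s)$ can have first coordinate zero only if $\eta X=(1-s-\eta^2X)/2$. So $\eta X\ge1/(4+2\eta)$. As $H(x,y)\ge\eta x$, we get
$$F(X,0)\ge\eta X-\frac{\eta^2}2\ge\frac1{4+2\eta}-\frac{\eta^2}2.$$

(c) Let $\tan\alpha=\kappa^{-1/2}$, let $\mathcal C=\{(x,y):\|y\|\le x\tan\alpha\}$, and put
$$f(w)=\tfrac\mu2\|w\|^2+\tfrac{L-\mu}2\operatorname{dist}(w,\mathcal C)^2.$$
Then $x^\star=0$ and, by symmetry, $x^\star_\sigma=(X,0)$. Let $\Pi$ be the projection onto $\mathcal C$. The first coordinate of $\Pi w-w$ is $0$ on $\mathcal C$, is $-x$ on the polar cone, and is $\sin\alpha\,(\|y\|\cos\alpha-x\sin\alpha)$ elsewhere. In all three regions it is at least this last expression. With $u'$ the last $d-1$ coordinates of $u$, stationarity gives
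$$\mu X\ge(L-\mu)\sin\alpha\,\big(\sigma\,\mathbb E\|u'\|\cos\alpha-X\sin\alpha\big).$$
Thus $X\ge\frac\sigma2\,\mathbb E\|u'\|\,(\sqrt\kappa-1/\sqrt\kappa)$. Finally, $\mathbb E\|u'\|=\Gamma(\frac d2)/\Gamma(\frac{d-1}2)\ge\sqrt{d/2-3/4}$, by Watson's inequality $\Gamma(s+1)/\Gamma(s+\frac12)\ge\sqrt{s+\frac14}$ for $s\ge0$ [15]. ∎

## 4 Choosing the smoothing parameter

Consider convex $L$-smooth objectives with nonempty compact $K$, in dimension $d\ge2$. By Theorem 3.6, no schedule fixed in advance makes homotopy continuation with exact inner solves converge on all of them. GSmoothGD does converge with geometric radii, or with $\sigma_k=k^{-\beta}$ and $\beta>1/2$. For $0<\beta\le1/2$ it converges when $K$ is a point or has interior, and it can fail for every other $K$.

Suppose $r>0$. Then all these schedules have reach zero and guarantee no positive depth. The slower schedule $\sigma_k=\alpha/\sqrt{\log(k+1)}$ has reach $\alpha$.

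- If $\alpha<r$, the iterates converge to a point of depth at least $\alpha$.
- If $\alpha>r$, they approach $I$ but may wander over all of it.
- If $\alpha=r$ and $K$ is a polytope, they converge to an incenter, because $\sum_{k\ge2}k^{-1}(\log k)^{-5/2}<\infty$.

## 5 Conclusions

For convex $L$-smooth functions with compact solution sets, Gaussian smoothing selects the set of incenters, but in general no point within it. For GSmoothGD, one series determines the guaranteed depth, and a second governs motion along the incenters.

Two cases remain open. For a body that is not a polytope and $\rho=r$, the terms of the series in Theorems 3.2 and 3.3 differ by a power of $\sigma_k$. We also do not decide which schedules admit $C^\infty$ counterexamples when $\rho=r$ and $\dim K\ge d-1$. All our results on iterates use exact smoothed gradients.

## A Proofs of background results

### Proof of Lemma 2.3

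By convexity and compactness of $K$, the function $f$ is coercive, and $b_\eta=\inf\{f(w):\operatorname{dist}(w,K)\ge\eta\}$ is positive for $\eta>0$.

(a) A minimizer exists because $f_\sigma\ge f$. If there were two, equality in the convexity inequality would force $f$ to be affine on every translate of the segment joining them. This contradicts coercivity. Since $f(x^\star_\sigma)\le Ld\sigma^2/4$, the minimizers are locally bounded in $\sigma$. Continuity follows from uniqueness and joint continuity of $f_\sigma(x)$.

(b) For $a=0$ the difference is at least $b_\epsilon-Ld\sigma^2/4$.

Let $a>0$. By compactness there is $\eta>0$ with $\delta(w)\le a-5\eta$ whenever $\operatorname{dist}(w,K_a)\ge\epsilon$. For such $w$, choose $y\notin K$ with $\|y-w\|\le a-4\eta$. Move $y$ a distance $2\eta$ directly away from its projection onto $K$. The ball of radius $\eta$ about the new point lies within distance $a-\eta$ of $w$, and $f\ge b_\eta$ on it. Hence $f_\sigma(w)\ge c'e^{-(a-\eta)^2/\sigma^2}$ for $\sigma\le1$, uniformly in $w$. By (1), $f_\sigma(z)=O(e^{-(a-\eta/2)^2/\sigma^2})$ on $K_a$, which is negligible in comparison. ∎

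### Proof of Lemma 2.4

Write $F=f_{\sigma_k}$ and $g=\nabla F(x_{k-1})$. Smoothness and convexity give
$$F(x_k)\le F(x_{k-1})-\tfrac t2\|g\|^2\le F(z)+\langle g,x_{k-1}-z\rangle-\tfrac t2\|g\|^2,$$
which is (2). Put $D_i=\operatorname{dist}(x_i,A)$. If $D_i\ge\epsilon$, apply (2) with $z$ a point of $A$ nearest to $x_{i-1}$. This shows $D_i^2\le\max\{\epsilon^2,D_{i-1}^2-2t\omega_i\}$ in all cases, and induction finishes the proof. ∎

### Proof of Lemma 2.5

Lemma 2.3(b) with $a=0$ and Lemma 2.4 show that $(x_k)$ is bounded. By convexity, the assumed gap extends to $\|w-q_j\|\ge\epsilon$. Lemma 2.4 with $A=\{q_j\}$ then gives $\|x_{k_{j+1}}-q_j\|\le\epsilon$ for large $j$, and so $\|x_{k_{j+1}}-q_{j+1}\|\le2\epsilon$. A second application gives $\|x_k-q_{j+1}\|\le2\epsilon$ throughout $T_{j+1}$. Thus $\max_{k\in T_j}\|x_k-q_j\|\to0$. ∎

### Proof of Lemma 2.6

(a) By connectedness and compactness, from any point of $\Omega$ there is a finite chain in $\Omega$, with steps below $1/l$, that passes within $1/l$ of every point of $\Omega$. Concatenate such chains for $l=1,2,\dots$

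(b) Put $\tau_1=1$. Only finitely many $J_j$ contain $\tau_n$, so we can choose $0<\tau_{n+1}\le\tau_n/2$ to the left of all of them. Each $J_j$ then contains at most one $\tau_n$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,2/3]$ and to $1$ near $1$. Set $\gamma=p_1$ on $[1,\infty)$ and
$$\gamma(s)=p_{n+1}+\chi(s/\tau_n)(p_n-p_{n+1})\qquad(\tau_{n+1}\le s\le\tau_n).$$
The derivative bounds and the limit set are immediate. Each $\gamma(J_j)$ lies in two consecutive segments $[p_n,p_{n+1}]$, whose indices tend to infinity with $j$. So $\gamma$ is slow.

(c) The $J_j$ cover an interval $(0,s_0]$. If $s\in J_{j(s)}$ and $s\to0$, then $j(s)\to\infty$, so $\|\gamma(s)-\gamma(s_{j(s)})\|\to0$. The reverse inclusion holds because $s_j\to0$. ∎

### Proof of Lemma 2.7

(a) Let $h_n$ be the convolution of $\frac12(\operatorname{dist}(\cdot,E)-2/n)_+^2$ with an even mollifier supported in $B(0,1/n)$. By Jensen's inequality, $h_n>0$ where $\operatorname{dist}(\cdot,E)>2/n$. It suffices to take $\theta_n\le2^{-n}/(1+\|h_n\|_{C^n(B(0,n))})$.

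(b) Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on $B(0,2R)$ and compactly supported in $B(0,3R)$. Let $\varphi(s)=s^2e^{-1/s}$ for $s>0$, and $\varphi(s)=0$ otherwise. The function $\varphi(\|w\|-R)$ is convex and $C^\infty$. Its Hessian is bounded, and is uniformly positive definite on $2R\le\|w\|\le3R$. Take $\tilde g=\chi g+N\varphi(\|\cdot\|-R)$ with $N$ large. ∎

## B Proofs of main results

### Proof of Theorem 3.1

(a) If $a=0$ or $0<a<\min(\rho,r)$, then $\sum e^{-a^2/\sigma_k^2}=\infty$. Lemmas 2.3(b) and 2.4 give $\operatorname{dist}(x_k,K_a)\to0$. Hence $(x_k)$ is bounded and its limit points lie in all these $K_a$.

(b) The set $U=\{\delta>\rho\}$ is open and nonempty. It is dense in $K_\rho$ by concavity of $\delta$. For $z\in U$, (1) gives $\sum f_{\sigma_k}(z)<\infty$. By (2),
$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2+2tf_{\sigma_k}(z),\tag{4}$$
so $\|x_k-z\|$ converges. Any two limit points are therefore equidistant from every $z\in U$, and so they coincide.

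If $t<1/L$, each map $\mathrm{id}-t\nabla f_\sigma$ is onto, by the contraction principle. Given $z\in U$ and $\epsilon>0$, choose $l$ with $2t\sum_{k>l}f_{\sigma_k}(z)<\epsilon^2$. Then choose $x_0$ with $x_l=z$. By (4), the limit is within $\epsilon$ of $z$. ∎

### Proof of Theorem 3.2

By Theorem 3.1, we may assume that $\rho\ge r$, so that $(x_k)$ has a limit point $z\in I$. Since $f\le\frac L2\operatorname{dist}(\cdot,K)^2$, we have $f_\sigma(z)\le\frac L2\overline m(\sigma)$.

For a polytope $K=\{w:\langle n_i,w\rangle\le b_i\text{ for all }i\}$ with unit normals, Hoffman's bound [8] gives
$$\operatorname{dist}(w,K)^2\le C\sum_i(\langle n_i,w\rangle-b_i)_+^2.$$
As $\langle n_i,z\rangle-b_i\le-r$, this yields $f_\sigma(z)\le C'\underline m(\sigma)$.

In either case (4) shows that $\|x_k-z\|$ converges. Its limit is $0$ because $z$ is a limit point. ∎

### Proof of Proposition 3.5

**Step 1: supporting half-spaces.** Translate so that $0\in I$. We claim there are finitely many unit vectors $n_i$ and weights $\lambda_i>0$ with
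$$\sum\lambda_i=1,\qquad\sum\lambda_in_i=0,\qquad v_i(w):=\langle n_i,w\rangle-r\le0\ \text{ on }K.$$
If $r=0$, take the two normals of a hyperplane containing $K$. If $r>0$, consider the outer normals of the supporting hyperplanes at distance $r$ from $0$. Their convex hull contains $0$. Otherwise some direction would have negative inner product with all of them, and a small move in that direction would increase the depth. This proves the claim.

For $p\in I$ we have $p+rn_i\in K$, so $\langle n_i,p\rangle\le0$ for all $i$. Their weighted sum is zero, so all of them vanish. Let $P$ be the orthogonal projection onto $(\operatorname{span}\{n_i\})^\perp$. Then $Pp=p$ and $v_i(p)=-r$ on $I$. A nonzero vector in $\operatorname{span}\{n_i\}$ has positive inner product with some $n_i$. Hence there is $c_1>0$ such that, for all $w$,
$$\sum\lambda_iv_i(w)=-r,\qquad\max_iv_i(w)\ge-r+c_1\|w-Pw\|.\tag{5}$$

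**Step 2: the curve.** Let $\mathbb P_{\sigma,v}$ be the law on $s>0$ with density proportional to $\varphi(s)e^{-(s-v)^2/\sigma^2}$, and let $\mathbb E_{\sigma,v}$ be its expectation. Call $v$ *admissible* if $-r\le v\le-r+\sqrt\sigma$.

Fix $\beta>0$, and let $v$ be admissible with $\sqrt\sigma\le\beta/3$. For $s\ge\beta$ and $s'\in[\beta/3,\beta/2]$, we have $(s-v)^2-(s'-v)^2\ge s^2/4$. Therefore
$$\mathbb P_{\sigma,v}(s\ge\beta)\le\frac{\int_\beta^\infty\varphi(s)e^{-s^2/(4\sigma^2)}\,ds}{\int_{\beta/3}^{\beta/2}\varphi(s)\,ds}\to0\qquad(\sigma\to0).$$
Also $\mathbb P_{\sigma,v}(s\le\alpha)\to0$ as $\alpha\to0$, uniformly on compact sets of $(\sigma,v)$ with $\sigma>0$. A diagonal choice gives a vanishing sequence $J'_j\supseteq[2^{-j-1},2^{-j}]$ such that $\mathbb P_{\sigma,v}(J'_j)\to1$, uniformly over $\sigma\in[2^{-j-1},2^{-j}]$ and admissible $v$.

Apply Lemma 2.6(b) to $(J_j)$ and $(J'_j)$ interleaved. The resulting curve lies in $I$ and satisfies, uniformly in admissible $v$,
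$$\mathbb E_{\sigma,v}\|\gamma(s)-\gamma(\sigma)\|\to0\qquad(\sigma\to0).\tag{6}$$

**Step 3: the function.** Put $g(x,s)=\varphi(s)(M+\|x-\gamma(s)\|^2)$ for $s>0$, and $g=0$ for $s\le0$. For both profiles $\sqrt\varphi$ is convex, so $\varphi'^2\le2\varphi\varphi''$. Also $\varphi\le s\varphi'$. Together these give $\varphi/s^2\le\varphi'/s\le2\varphi''$.

Recall that $\|\gamma'\|=O(1/s)$ and $\|\gamma''\|=O(1/s^2)$. For $s>0$ and $x$ in a bounded set, we obtain
$$g_{xx}=2\varphi\,\mathrm{Id},\qquad\|g_{xs}\|\le C\varphi',\qquad|g_{ss}-M\varphi''|\le C\varphi'',$$
with $C$ independent of $M$. If $M\ge C+C^2$, then $2\varphi g_{ss}\ge\|g_{xs}\|^2$, so the Hessian is positive semidefinite. It is also bounded on bounded sets, and $g$ is $C^1$ across $s=0$. For the second profile, $g$ is $C^\infty$.

Let $B(0,R)$ contain the $(r+3)$-neighborhood of $K$. For large $M$, the function
$$G(w)=\sum_i\lambda_i\,g\big(Pw,v_i(w)\big)$$
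is convex with Lipschitz gradient on $B(0,3R)$, and it vanishes on $K$. Let $\tilde G$ be its extension from Lemma 2.7(b). By (1) and (3), $\tilde G_\sigma-G_\sigma=o(m(\sigma))$ uniformly within distance $1$ of $I$.

Take $h_n$ from Lemma 2.7(a) with $E=K$. It vanishes on $B(p,r+1/n)$ for $p\in I$. By (1) and (3), the ratio $\sup_I(h_n)_\sigma/m(\sigma)$ tends to zero, so it has a finite bound $C_n$ on $(0,1]$. Choose the coefficients so that also $\theta_nC_n\le2^{-n}$. By dominated convergence, $h=\sum\theta_nh_n$ satisfies $\sup_Ih_\sigma=o(m(\sigma))$.

Put $f=\tilde G+h$. It is convex and nonnegative, with Lipschitz gradient and zero set $K$. A positive multiple of it lies in $\mathcal F(K)$. Rescaling only changes $c$, so we estimate $f$ itself.

**Step 4: the gap.** Since $Pu$ is independent of $\langle n_i,u\rangle$,
$$G_\sigma(w)=\sum_i\lambda_i\varphi_\sigma(v_i)\Big(M+\sigma^2\mathbb E\|Pu\|^2+\mathbb E_{\sigma,v_i}\|Pw-\gamma(s)\|^2\Big),\tag{7}$$
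where $v_i=v_i(w)$. Let $\lambda=\min\lambda_i$, and fix $\eta\in(0,\epsilon)$ with $\lambda(\epsilon-\eta)^2>\eta^2$. Let $p\in I$ with $\|p-\gamma(\sigma)\|\le\eta$, and let $\|w-p\|=\epsilon$. All error terms below are uniform in $p$ and $w$. By (6) and (7),
$$f_\sigma(p)\le m(\sigma)\big(M+\eta^2+o(1)\big).\tag{8}$$
Put $v=\max_iv_i(w)\ge-r$.

*Suppose $v>-r+\sqrt\sigma$.* The function $\xi\mapsto\varphi(\sigma\xi-r)$ is nondecreasing and vanishes for $\xi\le0$. Chebyshev's association inequality, applied conditionally on $\xi>0$, gives
$$(\varphi_\sigma)'(-r)=\frac2\sigma\,\mathbb E[\xi\varphi(\sigma\xi-r)]\ge\frac2{\sigma\sqrt\pi}\,m(\sigma)\ge\frac{m(\sigma)}\sigma.$$
By convexity, $\varphi_\sigma(v)\ge\sigma^{-1/2}m(\sigma)$. So $f_\sigma(w)\ge(\lambda M\sigma^{-1/2}-o(1))\,m(\sigma)$.

*Suppose $v$ is admissible.* By (5), $\|w-Pw\|=o(1)$, so $\|Pw-\gamma(\sigma)\|\ge\epsilon-\eta-o(1)$. Jensen's inequality and (5) give $\sum\lambda_i\varphi_\sigma(v_i)\ge m(\sigma)$. Monotonicity gives $\varphi_\sigma(v)\ge m(\sigma)$. In (7), keep every term containing $M$, together with the last term for an index attaining $v$. By (6),
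$$f_\sigma(w)\ge m(\sigma)\big(M+\lambda(\epsilon-\eta)^2-o(1)\big).$$

In both cases, subtracting (8) gives the claim. ∎

### Proof of Theorem 3.3

**The general case and the case $\rho>r$.** Use the second profile if $\rho>r$, and the first otherwise. Then $\sum m(\sigma_k)=\infty$, by (3) or by hypothesis. Choose $1=k_1<k_2<\cdots$ with $\sum_{k\in T_j}m(\sigma_k)\ge j$. Let $J_j$ be the smallest interval containing $\sigma_{k_j},\dots,\sigma_{k_{j+1}}$.

Take $f$ and $\gamma$ from Proposition 3.5, and put $q_j=\gamma(\sigma_{k_j})$. Since $\gamma$ is slow, Lemma 2.5 applies with $\omega_k=m(\sigma_k)$. By Lemma 2.6(c), the limit set is $\Omega$.

**A $C^\infty$ example when $\dim K\le d-2$.** Here $r=0$ and $\sum\sigma_k^2=\infty$. The second profile may now be too flat to move the iterates. We instead use one normal direction to create a force of order $\sigma^2$ in another. This force presses the iterates against curved walls, along which they slide.

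Write $w=(x,y,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, with $K\subset\{y=z=0\}$. Take $p_j$ from Lemma 2.6(a), viewed in $\mathbb R^{d-2}$, and fix $D>2\operatorname{diam}K$. Define
$$y_1=1,\qquad y_{j+1}=y_j\exp\big(-1/j-\|p_{j+1}-p_j\|/D\big),\qquad q_j=(p_j,y_{j+1},0).$$
Then $y_j\to0$ and $y_{j+1}/y_j\to1$. The compact convex sets
$$E_i=\Big\{w:\ \operatorname{dist}(w,K)\le2y_i,\quad y\le y_i\big(1-\|x-p_i\|^2/D^2\big)\Big\}$$
have intersection $K$. Since $e^{-s}\le1-s^2$ on $[0,1/2]$, we have $q_j\in\operatorname{int}E_i$ for $i\le j$. By Lemma 2.7(a), choose a convex $1$-smooth $C^\infty$ function $H_i\ge0$ with zero set $E_i$.

By Lemma 2.7(b), there is a convex $C^\infty$ function $Z(y,z)\ge0$ with Lipschitz gradient that equals $z^2/(1+y)$ near the origin. There, Taylor's formula gives $Z_\sigma=Z+\frac{\sigma^2}4\Delta Z+O(\sigma^4)$. Hence, near the origin,
$$Z_\sigma(y,z)\ge\frac{\sigma^2}{2(1+y)}-C\sigma^4,\qquad Z_\sigma(y,0)\le\frac{\sigma^2}{2(1+y)}+C\sigma^4.\tag{9}$$

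We take $f=Z+\sum\theta_iH_i$. Set $k_1=0$, and choose $\theta_1,k_2,\theta_2,k_3,\dots$ in this order. Take $k_j$ so large that $y_{j-1}\sum_{k\in T_{j-1}}\sigma_k^2\ge j$ and that every $k>k_j$ satisfies:

- $\sigma_k\le y_j$;
- $\theta_{j-1}H_{j-1}(w)\ge\sigma_k$ whenever $\operatorname{dist}(w,E_{j-1})\ge y_j/j$;
- $(H_i)_{\sigma_k}(q_j)\le\sigma_k^4$ for all $i\le j$, which is possible by (1).

Take $0<\theta_j\le2^{-j}\min\{1,\sigma_1^4,\dots,\sigma_{k_j}^4\}$, with also $\theta_j\|H_j\|_{C^j(B(0,j))}\le2^{-j}$. Then $f$ is $C^\infty$, and a positive multiple of it lies in $\mathcal F(K)$.

Let $k\in T_j$ with $j$ large, and write $\sigma=\sigma_k$. For $i>j$ we have $\theta_i\le2^{-i}\sigma^4$. The values $(H_i)_\sigma(q_j)$ are uniformly bounded, because $H_i\le\frac12\operatorname{dist}(\cdot,K)^2$. With the third condition and (9), this gives
$$f_\sigma(q_j)\le\frac{\sigma^2}{2(1+y_{j+1})}+C\sigma^4.\tag{10}$$

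Now let $\|w-q_j\|=\epsilon$. If $\operatorname{dist}(w,E_{j-1})\ge y_j/j$, then $f_\sigma(w)\ge f(w)\ge\sigma$, so the gap is at least $y_j\sigma^2$.

Otherwise $w$ is within $y_j/j$ of some $(x',y',z')\in E_{j-1}$. Then $y,z,y',z'=O(y_j)$, so $\|x'-p_{j-1}\|=\epsilon+o(1)$ as $j\to\infty$. The definition of $E_{j-1}$ yields
$$y\le y_{j+1}\big(1-\epsilon^2/D^2+o(1)\big).$$
By (9), (10) and $\sigma\le y_j$,
$$f_\sigma(w)-f_\sigma(q_j)\ge y_j\sigma^2\Big(\frac{\epsilon^2}{2D^2}-o(1)\Big).$$
Thus Lemma 2.5 applies with $\omega_k=y_j\sigma_k^2$ on $T_j$. Since $(q_j)$ has limit set $\Omega$, so does $(x_k)$. ∎
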